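# The Relaxation Order of Moment Matrix Completion for Unlabeled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled sensing asks for a vector $\xi\in\mathbb R^n$, given a matrix $A\in\mathbb R^{m\times n}$ and the entries of $A\xi$ in unknown order. For generic data, $\xi$ is the only solution of $n+1$ power-sum equations. Liang, Lu, Tsakiris and Zhi proposed to compute it by a moment relaxation of order $\lceil (n+1)/2\rceil$. We determine the order needed to recover generic data. It is exactly $\lceil n(n+1)/4\rceil$ for all large $m$, and it exceeds $n^2/8$ for every $m>n$. For large $m$ it remains $\Theta(n^2)$ even when all $m$ power sums are used. The moment matrices therefore have factorial size. We also show that the relaxation of lowest order fails on Gaussian data with probability tending to one, as first $m$ and then $n$ tend to infinity.

## 1. Introduction

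Let $m>n\ge2$, let $A\in\mathbb R^{m\times n}$, and let $y$ consist of the entries of $A\xi$ in unknown order. The *unlabeled sensing problem* [21] is to find $\xi$ from $A$ and $y$. Song, Choi and Shi [18] removed the permutation by means of the power sums $p_k(z)=\sum_i z_i^k$. The signal solves each of the systems

$$Q_K=(q_1,\dots,q_K),\qquad q_k(x)=p_k(Ax)-p_k(y).$$

For generic $A$, the forms $p_1(Ax),\dots,p_n(Ax)$ have no common nonzero complex root [20, Lemma 4]. Hence $Q_n$ can be solved by following $n!$ homotopy paths. Liang, Lu, Tsakiris and Zhi proved that, for generic $(A,\xi)$, the signal is the only complex solution of $Q_{n+1}$ [14, Theorem 1.1]. In [15] they proposed to find it by completing a moment matrix, following [12].

Let $R_d$ be the space of real polynomials in $x$ of degree at most $d$, with $R_d=0$ for $d<0$. A *system of length $K$* is a tuple $f=(f_1,\dots,f_K)$ with $f_k\in R_k$. Put $I_d(f)=\sum_k f_kR_{d-k}$. The moment relaxation of order $t\geq1$ has feasible set

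$$\mathcal F_t(f)=\{\Lambda\in R_{2t}^*:\ \Lambda(1)=1,\ \ \Lambda(I_{2t}(f))=0,\ \ \Lambda(h^2)\ge0\text{ for all }h\in R_t\}.$$

It contains the evaluation $\delta_x$ at every real zero $x$ of $f$. These are its elements whose moment matrix $(\Lambda(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le t}$ has rank one. The algorithm of [15] minimizes the trace of this matrix over a slightly larger set $\mathcal F'_t$, in which $f_k$ is multiplied only by $R_{2t-2\lceil k/2\rceil}$.

The experiments in [15] found rank one at the lowest order $t=\lceil(n+1)/2\rceil$ for $n\le6$. At that order the program has size $2^{O(n)}$, and [15, §4.2.6 and §5] infer an exponential speed-up over homotopy continuation. This inference depends on the answer to the following question.

**Problem.** At what order does the convex relaxation recover $\xi$ for generic data? Can further power sums bring that order down to $O(n)$?

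**Example 1.** Take

$$A=\begin{bmatrix}18&38&32\\-16&4&22\\7&-34&-18\\-5&0&-28\end{bmatrix},\qquad \xi=(1,0,0).$$

A vector $z$ in the column space with $p_1(z)=4$ satisfies $360z_1+64z_2+63z_3=5897$. Only one ordering of $y$ does so, and therefore $\xi$ is the only solution of $Q_4$.

The points $x'=(0,\frac12,0)$ and $x''=(0,0,\frac12)$ solve $Q_3$, with $q_4(x')=40320$ and $q_4(x'')=-48384$. Thus $\frac6{11}\delta_{x'}+\frac5{11}\delta_{x''}$ is feasible at order 2. Its trace is $21/16$, whereas that of $\delta_\xi$ is $3$.

Positive measures cannot give such examples once $t\ge n+1$, because the constraints then include $\Lambda(q_k^2)=0$ for every $k$. Nevertheless, false feasible points persist up to quadratic order. Fix $m,n,K$.

- The order $t$ is *exact* for $Q_K$ if $\mathcal F_t(Q_K)=\{\delta_\xi\}$ for all real $(A,\xi)$ outside a proper algebraic subset.
- It is *deceptive* for $Q_K$ if the following holds for all linearly independent $\xi_0,\eta\in\mathbb R^n$ and all $\varepsilon>0$. There is a matrix $A_0$ such that, for all $(A,\xi)$ in a neighborhood of $(A_0,\xi_0)$, the set $\mathcal F_t(Q_K)$ has an element within $\varepsilon$ of $\delta_\eta$.

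**Theorem 1.** *Let $m>n\ge2$. For the system $Q_{n+1}$, the order $t$ is*

*(a) exact if $2t\ge\binom{n+1}2$;*

*(b) deceptive if $2t<\binom{n+1}2$ and $m\ge m_0(n)$;*

*(c) deceptive if $2t<\lfloor (n+1)^2/4\rfloor$, for every $m$.*

*In particular, for $m\ge m_0(n)$ the least exact order is $\lceil n(n+1)/4\rceil$.*

At quadratic order the relaxation can use quadratically many power sums. This gains at most a constant factor.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for $m\ge m_1(n)$, every order $t\le c_0n^2$ is deceptive for $Q_m$. Hence the least exact order for $Q_K$ is $\Theta(n^2)$, uniformly in $n<K\le m$.*

This covers all symmetric equations, since $P(Ax)-P(y)\in I_d(Q_m)$ for every symmetric polynomial $P$ of degree at most $d$. The last theorem concerns the distribution used in the experiments of [15].

**Theorem 3.** *Let $A$ have independent standard Gaussian entries, and let $\xi$ be independent of $A$ and uniform on $(0,1)^n$. Let $\pi(m,n)$ be the probability that $\delta_\xi$ minimizes the trace over $\mathcal F'_t(Q_{n+1})$ at $t=\lceil(n+1)/2\rceil$. Then*

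$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ \pi(m,n)=0.$$

**Remark 1.** Since $\mathcal F_t\subseteq\mathcal F'_t$, the lower bounds apply to the program of [15]. They hold on open sets, so no algebraic genericity assumption removes them. Taking $\eta$ close to $0$ makes the minimum trace close to $1$. Every minimizer is then close to $\delta_0$, whatever the signal. By (c), this occurs at the lowest order for all $m>n\ge5$. The reformulation in [15] as nonconvex rank minimization is unaffected.

Part (a) follows quickly from classical facts, and Hua and Qu [9] give a comparable upper bound for optimization over square systems. The new results are the lower bounds. Their closest predecessor is Grigoriev's linear degree bound for the knapsack equation on the Boolean cube [6]. Here the equations must be power sums, must have a solution, and must remain hard under all small perturbations of the data.

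Several ideas in the proofs come from earlier work. Blekherman [3] obtains functionals that are nonnegative on squares from Cayley–Bacharach relations. A grid cut by a hyperplane is Khovanskii's extremal example for the Petrovskii–Oleinik inequalities [10]. Lemma 5 adapts the averaging sets of Seymour and Zaslavsky [16], and Section 3 uses expansion and closure as in proof complexity [2].

Hsieh and Kothari [7] study random systems of fixed degree, with lower bounds in the low-degree model. The general semidefinite lower bounds of [11, 13] require constraints that do not depend on the instance, so they do not apply here. Our bounds concern the relaxation rather than the problem: lattice reduction solves noiseless Gaussian instances efficiently [8].

**Structure of the paper.** Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Section 4 treats Gaussian data and the size of the resulting programs.

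## 2. Proof of Theorem 1

Fix $t$ and a norm on $R_{2t}^*$. A *pointed system* is a pair $(f,\xi)$ with $f(\xi)=0$. Let $U(\eta,\varepsilon)$ be the interior, among pointed systems of a given length, of the set where $\mathcal F_t(f)$ has an element within $\varepsilon$ of $\delta_\eta$. It is invariant under every *triangular transformation*

$$f_k\mapsto c_kf_k+\sum_{j<k}h_{kj}f_j,\qquad c_k\in\mathbb R\setminus\{0\},\quad h_{kj}\in R_{k-j},$$

because such a map is a linear automorphism preserving zeros and the spaces $I_d$.

The group $GL_n(\mathbb R)$ is transitive on linearly independent pairs. To prove that $t$ is deceptive, it is therefore enough to show:

$(*)$ There are linearly independent $\xi,\eta$ such that, for every $\varepsilon>0$, some matrix $A$ gives $(Q_K,\xi)\in U(\eta,\varepsilon)$.

We first prove (a). We then construct feasible points from residues, and apply the construction to a permutation orbit for (c) and to a grid for (b).

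### 2.1. The order $\lceil n(n+1)/4\rceil$ is exact

Call real polynomials $g_1,\dots,g_N$ in $N$ variables *regular* if $\deg g_k=k$, their leading forms have no common nonzero complex root, and their Jacobian determinant $J$ vanishes nowhere on their complex zero set $Z$.

**Lemma 1** (classical). *For regular $g$, the set $Z$ has $N!$ points, and:*

*(i) A polynomial of degree at most $d$ that vanishes on $Z$ equals $\sum_k g_kh_k$ with $\deg h_k\le d-k$.*

*(ii) A function $h:Z\to\mathbb C$ is the restriction of a polynomial of degree less than $\binom N2$ if and only if $\sum_{z\in Z}h(z)/J(z)=0$.*

For (i), see [9, Proposition 2]. Necessity in (ii) is the Euler–Jacobi formula [5, Chapter 5]. Sufficiency follows because these restrictions form a space of dimension $N!-1$ [9, Proposition 1].

*Proof of Theorem 1(a).* For generic $(A,\xi)$, the system $Q_n$ is regular, by [20, Lemma 4] and generic smoothness. By [14], the only point of its zero set $Z$ at which $q_{n+1}$ vanishes is $\xi$.

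Let $d\ge\binom{n+1}2$ and $h\in R_d$. By Lemma 1(ii), some polynomial $b$ of degree at most $\binom n2-1$ agrees with $(h-h(\xi))/q_{n+1}$ on $Z\setminus\{\xi\}$. Then $h-h(\xi)-bq_{n+1}$ vanishes on $Z$ and has degree at most $d$. Applying Lemma 1(i) and taking real parts gives

$$h-h(\xi)\in I_d(Q_{n+1}).\tag{1}$$

Take $d=2t$. ∎

**Remark 2.** The set $\mathcal F'_t$ needs at most one more order. Suppose $2t>\binom{n+1}2$ and $\Lambda\in\mathcal F'_t$. By (1), the functional $\Lambda'=\Lambda-\delta_\xi$ vanishes on $R_{2t-1}$. Hence $\Lambda'(h^2)=\Lambda((h-h(\xi))^2)\ge0$ for $h\in R_t$. Writing $a_i$ for the rows of $A$, we have $\sum_i\Lambda'((a_i\cdot x)^2b^2)=\Lambda'(q_2b^2)=0$ for $b\in R_{t-1}$. The products $(a_i\cdot x)b$ and the constants span $R_t$, so $\Lambda'=0$.

### 2.2. Residues give feasible points

Call $f$ *real in degree $t$* if every element of $R_t$ that vanishes on its real zeros lies in $I_t(f)$.

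**Lemma 2.** *Let $W$ be a complement of $I_t(f)$ in $R_t$. Let $\mu$ be a nonzero, finitely supported positive measure with $\mu(w^2)>0$ for all nonzero $w\in W$. If $f'$ is close enough to $f$, and $\Lambda$ is close enough to $\mu$ and vanishes on $I_{2t}(f')$, then $\Lambda/\Lambda(1)\in\mathcal F_t(f')$.*

*Proof.* Surjectivity of a linear map is an open condition, so $R_t=W+I_t(f')$. Also $\Lambda(1)>0$, and $\Lambda(w^2)\geq0$ on $W$. If $h\in R_t$ and $h-w\in I_t(f')$, then $h^2-w^2\in I_{2t}(f')$. Thus $\Lambda(h^2)=\Lambda(w^2)\ge0$. ∎

From now on $N=n+1$. In the next lemma, the Euler–Jacobi formula supplies the linear constraints exactly, and the points near a hyperplane supply positivity.

**Lemma 3.** *Let $g$ be regular in the variables $(x,v)\in\mathbb R^n\times\mathbb R$, with all its zeros real. Identify $Z_0=Z\cap\{v=0\}$ with the zero set of $f^0(x)=g(x,0)$. Suppose that:*

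1. *The system $f^0$ is real in degree $t$.*
2. *Some polynomial $G$ of degree less than $\binom N2-2t$ satisfies $G/J>0$ on $Z_0$.*
3. *The set $Z_0$ lies in an affine hyperplane of $\mathbb R^n$ missing the origin, and some edge of its convex hull contains exactly two points $\xi,\eta$ of $Z_0$.*

*Then $\xi,\eta$ are linearly independent. For each $\varepsilon>0$ there is a linear form $\lambda$ with $\lambda(\xi)=0$ such that $f(x)=g(x,-\lambda(x))$ satisfies $(f,\xi)\in U(\eta,\varepsilon)$.*

*Proof.* Condition 3 gives the independence. It also gives linear forms $\alpha,\beta$ that are nonnegative on $Z_0$, with zero sets $\{\xi\}$ and $\{\xi,\eta\}$ there. For $\rho>0$ put

$$\mu=\delta_\xi+\sum_{z\in Z_0\setminus\{\xi\}}\frac{G\alpha}{J\,(\beta+\rho\alpha)}(z)\,\delta_z.$$

This measure has positive mass at every point of $Z_0$. By condition 1, it satisfies the hypothesis of Lemma 2 for $f^0$. As $\rho\to0$, the mass at $\eta$ tends to infinity and the other masses stay bounded. Fix $\rho$ so that $\mu/\mu(1)$ is within $\varepsilon/2$ of $\delta_\eta$.

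Put $\lambda=\theta(\beta+\rho\alpha)$ and $\ell=v+\lambda(x)$. For small $\theta>0$, the only zero of $\ell$ on $Z$ is $(\xi,0)$. Let $(f',\xi')$ be a pointed system close to $(f,\xi)$, and define

$$g'(x,v)=g(x,v)+f'(x)-f(x).$$

This system is regular, and its zero set $Z'$ is real and close to $Z$. The point of $Z'$ near $(\xi,0)$ is $\hat\xi=(\xi',-\lambda(\xi'))$. Let $J'$ be the Jacobian determinant of $g'$, put $\alpha'=\alpha-\alpha(\xi')$, and set

$$\Lambda(h)=h(\hat\xi)+\theta\sum_{z\in Z'\setminus\{\hat\xi\}}\frac{G\alpha'h}{J'\ell}(z).$$

This functional vanishes on the ideal of $g'$. Both $\ell$ and $\alpha'$ vanish at $\hat\xi$, so for $\deg h\le2t-1$ we get

$$\Lambda(\ell h)=\theta\sum_{z\in Z'}\frac{G\alpha'h}{J'}(z)=0$$

by condition 2 and Lemma 1(ii). The difference $f'_k-g'_k$ is $\ell$ times a polynomial of degree at most $k-1$. Consequently $\Lambda$ vanishes on $I_{2t}(f')$.

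If we first let $(f',\xi')\to(f,\xi)$ and then let $\theta\to0$, we obtain $f'\to f^0$ and $\Lambda\to\mu$. Fix a sufficiently small $\theta$. For all $(f',\xi')$ near $(f,\xi)$, Lemma 2 then shows that $\Lambda/\Lambda(1)$ is feasible, and it lies within $\varepsilon$ of $\delta_\eta$. ∎

We will verify condition 1 by division on a grid.

**Lemma 4.** *Let $\Gamma=\prod_i\{0,\dots,d_i\}$, and let $v=\sum_i u_i-c$ for an integer $c$ with $0\leq c\le\frac12\sum_i d_i$. Suppose $h$ has degree at most $j\le c$ and vanishes on $\Gamma\cap\{v=0\}$. Then $h=vh'$ on $\Gamma$ for some $h'$ of degree at most $j-1$.*

*Proof.* Let $\Gamma_e=\{a\in\Gamma:\sum a_i\le e\}$. The products $\prod_i\binom{u_i}{a_i}$ with $a\in\Gamma_e$ span the restrictions to $\Gamma$ of polynomials of degree at most $e$. Their matrix of values on $\Gamma_e$ is unitriangular. Such a restriction is thus determined by its values on $\Gamma_e$, and these values are arbitrary.

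Choose $h'$ of degree at most $c-1$ that equals $h/v$ on $\Gamma_{c-1}$. Then $h-vh'$ vanishes on $\Gamma_c$, hence on $\Gamma$.

The functions on $\Gamma$, filtered by degree, have associated graded ring $\mathbb R[u]/(u_i^{d_i+1})_i$. Multiplication by $\sum u_i$ on this ring is injective in degrees below $\frac12\sum d_i$, by the hard Lefschetz theorem for a product of projective spaces [19]. Therefore a representative of $h'$ of least degree has degree at most $j-1$. ∎

### 2.3. Quadratic order is necessary for every $m$

*Proof of Theorem 1(c).* Take $g_k(z)=p_k(z)-p_k(0,1,\dots,n)$ for $1\le k\le N$. This system is regular, and $Z$ consists of the orderings of $0,1,\dots,n$. Put

$$r=\lfloor N/2\rfloor,\qquad c=t+\binom r2,\qquad v=z_1+\dots+z_r-c\,p_1(z)\Big/\binom N2 .$$

Complete $v$ to linear coordinates $(x,v)$. The hypothesis says that $2t<r(N-r)$. We check the conditions of Lemma 3.

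- *Condition 3.* The set $Z_0$ consists of the orderings whose first $r$ entries sum to $c$. It is nonempty and invariant under $S_r\times S_{N-r}$, so it has at least two points. It lies in $\{p_1=\binom N2\}$ and on a sphere. No three of its points are collinear, so any edge will do.

- *Condition 2.* Let $\Delta$ denote the Vandermonde product, and take $G=\pm\Delta(z_1,\dots,z_r)\Delta(z_{r+1},\dots,z_N)$. Its degree is $\binom N2-r(N-r)$. The quotient $J/G$ is a constant multiple of $\prod_{i\le r<j}(z_j-z_i)$. On $Z_0$, exactly $z_1+\dots+z_r-\binom r2=t$ of these factors are negative. One choice of sign therefore makes $G/J$ positive there.

- *Condition 1.* Let $h\in R_t$ vanish on $Z_0$. The ring $\mathbb R[z]$ is free of rank $r!(N-r)!$ over the invariants of $S_r\times S_{N-r}$. Expand $h=\sum_b b\,h_b$ in a homogeneous basis, so that $\deg h_b\le t-\deg b$. The basis elements span the functions on each orbit in $Z$, and so are independent there. Hence every $h_b$ vanishes on $Z_0$.

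  On $Z$, each power sum of the last $N-r$ coordinates is a constant minus the same power sum of the first $r$. We may thus replace $h_b$ by a symmetric polynomial in $z_1,\dots,z_r$ without raising its degree. Apply Lemma 4 to $\Delta(z_1,\dots,z_r)h_b$ on $\{0,\dots,n\}^r$, which is allowed because $2c<rn$. Antisymmetrize the resulting identity and divide by $\Delta(z_1,\dots,z_r)$. This gives $h_b=vh'_b$ on $Z$ with $\deg h'_b\le t-\deg b-1$.

  Thus $h=vh'$ on $Z$ with $\deg h'\le t-1$. Applying Lemma 1(i) to $h-vh'$ and setting $v=0$ gives $h\in I_t(f^0)$.

Let $A$ be the matrix sending $x$ to the vector $z$ with coordinates $(x,-\lambda(x))$. The system provided by Lemma 3 is precisely $Q_{n+1}$ for $(A,\xi)$. Appending zero rows does not change it, so $(*)$ holds for every $m>n$. ∎

### 2.4. The upper bound is attained for large $m$

With enough rows, the equations of degree at least three can be prescribed freely.

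**Lemma 5.** *For each $n$ and $K\ge2$ there is an $m_0$ with the following property. Let $(f,\xi)\in U(\eta,\varepsilon)$ have length $K$. Suppose that $f_1=x_1-1$ and that $f_2$ has positive semidefinite quadratic part. Then for every $m\ge m_0$, some $A\in\mathbb R^{m\times n}$ satisfies $(Q_K,\xi)\in U(\eta,\varepsilon)$.*

*Proof.* Let $\psi(a)=((a\cdot x)^k)_{1\le k\le K}$, and let $\Sigma_j$ be the set of sums of $j$ values of $\psi$. The standard Gaussian mean of $\psi$ is $\gamma=(\gamma_k|x|^k)_k$, where $\gamma_k=0$ for odd $k$. We first show that $m\gamma$ is interior to $\Sigma_m$ for all large $m$.

Every nonzero linear functional of $\psi(a)$ is a nonconstant polynomial in $a$. So the derivatives of $\psi$ span the target space, and some $\Sigma_p$ contains a ball $B(b,\rho)$. For the same reason, $\gamma$ is interior to the convex hull of $\psi(\mathbb R^n)$. It is then interior to the convex hull $\Pi$ of finitely many values of $\psi$.

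By rounding multiplicities, every point of $l\Pi$ is within a constant $C$ of $\Sigma_l$, uniformly in $l$. Fix $j$ with $j\rho>C+1$. For large $m$, the point $m\gamma-jb$ lies in $(m-jp)\Pi$. Since $\Sigma_{jp}\supseteq B(jb,j\rho)$, it follows that $\Sigma_m\supseteq B(m\gamma,1)$. This defines $m_0$.

Now add a small positive multiple of $|x|^2-|\xi|^2$ to $f_2$. We remain in $U(\eta,\varepsilon)$, and the quadratic part becomes positive definite. Put $G_1=x_1$. For $k\ge2$, let $G_k$ be the form of degree $k$ obtained from $f_k$ by multiplying its terms by powers of $x_1$. Add a large multiple of $x_1^2$ to $G_2$, making it positive definite. The system $(G_k-G_k(\xi))_k$ is a triangular transform of $f$.

Apply the first part in coordinates where $G_2=|x|^2$. For small $\theta>0$ it gives a matrix $A$ with

$$p_2(Ax)=mG_2,\qquad p_k(Ax)=m\gamma_kG_2^{k/2}+\theta G_k\quad(k\ne2).$$

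Its system $Q_K$ is a triangular transform of $(G_k-G_k(\xi))_k$. ∎

*Proof of Theorem 1(b).* Take

$$g_1=u_1-1,\qquad g_k=u_k(u_k-1)\cdots(u_k-k+1)\quad(2\le k\le N),$$

in the coordinates $x=(u_1,\dots,u_n)$ and $v=u_2+\dots+u_N-tu_1$. This system is regular with real zeros.

Condition 1 of Lemma 3 follows from Lemma 4 with $c=t$ and Lemma 1(i). The sign of $J$ is a constant times $(-1)^{u_2+\dots+u_N}$, so condition 2 holds with $G=\pm1$. On $Z_0$ we have $u_1=1$, and $u_2$ takes both values $0$ and $1$. The graph of a polytope is connected, so some edge of the convex hull joins these two values. That edge contains no other point of $Z_0$, which gives condition 3.

The system provided by Lemma 3 has $f_1=x_1-1$ and $f_2=x_2(x_2-1)$. Lemma 5 now gives $(*)$. ∎

## 3. Moment matrix completion with all power sums

The residue formula handles one more equation than there are unknowns. For Theorem 2 we need about $n^2$ equations. We construct a system with many real zeros whose linear constraints have locally constant rank.

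Call $f$ *Koszul in degree $D$* if the complex

$$\bigoplus_{k<l}R_{D-k-l}\longrightarrow\bigoplus_kR_{D-k}\longrightarrow R_D\tag{2}$$

is exact in the middle. Its maps are $h\,e_{kl}\mapsto h(f_le_k-f_ke_l)$ and $h\,e_k\mapsto hf_k$.

**Lemma 6.** *If $f$ is real in degree $t$ and Koszul in degree $2t$, then $(f,\xi)\in U(\eta,\varepsilon)$ for all real zeros $\xi,\eta$ and all $\varepsilon>0$.*

*Proof.* Neither rank in (2) can decrease under a small perturbation of $f$. Their sum never exceeds the dimension of the middle term, and it equals that dimension at $f$. Both ranks are therefore locally constant. Hence the annihilator of $I_{2t}(f')$ varies continuously for $f'$ near $f$.

Since $f$ is real in degree $t$, some probability measure on finitely many real zeros satisfies the hypothesis of Lemma 2. Mix it with $\delta_\eta$ to obtain such a measure $\mu$ within $\varepsilon/2$ of $\delta_\eta$. For $f'$ near $f$, choose $\Lambda$ near $\mu$ in the annihilator of $I_{2t}(f')$, and apply Lemma 2. ∎

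**Proposition 1.** *There is an absolute constant $C$ with the following property. For $D\ge2$ and $n\ge C\sqrt D$, some system $f$ of length $D$ is Koszul in degree $D$ and real in every degree at most $D$. It has $f_1=x_1-1$, $f_2=2x_2^2-1$, and at least two real zeros.*

*Proof.* We first construct forms $F_k$ of degree $k$ in a weighted polynomial ring $S=\mathbb R[w,u]$.

**Step 1: the equations.** Put $d_0=\lceil\sqrt D\rceil$. For $k\le\min(5d_0,D)$, introduce a variable $w_k$ of weight $k$ and let $F_k=w_k$.

Divide the remaining indices into groups $5d<k\le\min(10d,D)$, where $d=d_0,2d_0,4d_0,\dots$. Each nonempty group receives its own set $V_d$ of $w$-variables of weight $d$. This set consists of 50 parts, each of size

$$\nu=\lceil2^{15}D^{3/4}d^{-1/2}\rceil.$$

For each $k$ in the group, choose an *edge* $E_k\subseteq V_d$ containing one variable from each part, in such a way that

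$$\text{any }j\le2D/d\text{ edges of the group cover at least }46j\text{ variables.}\tag{3}$$

Independent uniform choices achieve this with positive probability. Indeed, if $j$ edges violate (3), then at least $4j$ of their $50j$ choices repeat an earlier choice. The probability of any violation is thus at most

$$\sum_{1\le j\le2D/d}\Big(\frac{15d}j\Big)^j2^{50j}\Big(\frac j\nu\Big)^{4j}\le\sum_{j\ge1}8^{-j}<1.$$

Summing over $d$ shows that there are $O(\sqrt D)$ variables $w$. Add variables $u$ of weight 1 to bring the total to $n$. For large $C$ there are at least $10\sqrt D$ of them.

Split each edge into ten disjoint *blocks* $B_{k1},\dots,B_{k,10}$ of five variables. Choose linear forms $u_{kl}$ in $u$ such that any $10\sqrt D$ or fewer of them are independent. Put

$$F_k=\sum_{l=1}^{10}u_{kl}^{\,k-5d}\prod_{w\in B_{kl}}w .$$

For $k\le5d_0$, regard $E_k=\{w_k\}$ as an edge with a single block.

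**Step 2: closures.** Call a set of $w$-variables *closed* if it contains an edge whenever it contains a block of that edge. The *closure* of a monomial is the smallest closed set containing its $w$-variables. For any monomial $M$, all monomials of $MF_k$ have the same closure.

Call a closed set $X$ *small* if it is the closure of a monomial of weighted degree at most $D$. Suppose this monomial contains $s_d$ variables of $V_d$, so that $\sum_d ds_d\le D$. We claim that $X$ contains at most $s_d$ edges of that group.

These edges can be listed so that each has a block covered by the monomial and the earlier edges. The first $j$ of them then cover at most $s_d+45j$ variables. For $j=s_d+1\le2D/d$, this would contradict (3). The claim follows, and $X$ contains at most $\sum_d s_d\le\sqrt D$ edges with $k>5d_0$.

**Step 3: the equations of a small set.** Let $X$ be small, and put $P_X=(F_k:E_k\subseteq X)$. We show that these generators form a regular sequence, and that $S/P_X$ embeds in a field of rational functions over $\mathbb R$. The generators $w_k$ simply eliminate variables. By Step 2, the forms $u_{kl}$ in the other generators can be taken as distinct coordinates.

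Consider any $j\geq1$ edges of one group inside $X$. By (3), at most $8j$ of their $50j$ incidences involve variables shared between edges. Some edge therefore has at most eight shared variables. At least two of its blocks meet none of the other edges. Removing such edges repeatedly, we can order the generators so that each has two monomials $M_1,M_2$ whose variables occur in no earlier generator.

Suppose the quotient by the earlier generators has the required embedding. Write it as $B[w]$, where $w$ is a $w$-variable of $M_1$. The next generator is $aw+b$, with $a=M_1/w$. It is nonzero in this domain, so it extends the regular sequence.

As a polynomial in the variables of $M_2$, the element $b$ has leading coefficient 1. Hence it is a nonzerodivisor modulo $a$. If $ah=(aw+b)h'$, then $a$ divides $h'$, and so $aw+b$ divides $h$. Thus $B[w]/(aw+b)$ embeds in its localization at $a$, which is $B[1/a]$. This completes the induction.

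A field of rational functions over $\mathbb R$ is formally real. By the real Nullstellensatz [4, Theorem 4.1.4], $P_X$ therefore contains every polynomial that vanishes on its real zeros.

**Step 4: all equations together.** Consider a relation $\sum_k h_kF_k=0$ of weighted degree at most $D$. Group its terms $MF_k$ by degree and closure. Each group is a relation among the generators of one $P_X$, with $X$ small. By Step 3 it is a combination of Koszul relations of the same degree.

Next let $h\in S$ have weighted degree at most $D$ and vanish on the real zero set $Y$ of all the $F_k$. Write $h=\sum_Xh_X$, grouping monomials by closure. Setting the $w$-variables outside $X$ to zero fixes the generators of $P_X$ and kills every other $F_k$. It therefore sends real zeros of $P_X$ into $Y$. By Step 3,

$$\sum_{X'\subseteq X}h_{X'}\in P_X .$$

Induction on $X$ gives $h_X\in P_X$. Since the generators are homogeneous, $h=\sum_k h_kF_k$ with no term of degree greater than that of $h$.

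**Step 5: ordinary degrees.** Substitute $w_1=x_1-1$. For every other $w_i$, of weight $e_i$, substitute the Chebyshev polynomial $T_{e_i}(x_i)$. Let the $u$-variables be the remaining coordinates of $x$, and let $f_k$ be the image of $F_k$. Then

$$R_j=\bigoplus_{0\le b_i<e_i}x^b\,S_{\le j-|b|}.$$

Applying Step 4 to each coefficient shows that $f$ is Koszul in degree $D$.

Suppose $h=\sum_b x^bh_b\in R_j$, with $j\le D$, vanishes on the real zeros of $f$. Above a point of $Y$ with all $|w_i|<1$, each $x_i$ independently takes $e_i$ distinct real values. Every $h_b$ must therefore vanish at that point. The set $Y$ is invariant under scaling $w$, so $h_b$ vanishes on all of $Y$. Step 4 gives $h\in I_j(f)$.

Finally, the points above $(w,u)=0$ include at least two real zeros. ∎

*Proof of Theorem 2.* Let $c_0=1/(2C^2)$ and $t\le c_0n^2$. Apply Proposition 1 with $D=2t$, and choose distinct real zeros $\xi,\eta$. They are linearly independent because both have first coordinate 1. Lemmas 6 and 5 give $(*)$ for $Q_{2t}$ when $m$ is large. For $m\ge2t$ we have $\mathcal F_t(Q_m)=\mathcal F_t(Q_{2t})$. The matching upper bound is Theorem 1(a). ∎

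## 4. Gaussian data and computational complexity

### 4.1. The power sums have a Gaussian limit

Define $h_k(z;s)$ by $e^{\theta z-\theta^2s/2}=\sum_k h_k(z;s)\theta^k/k!$. For $k\ne2$ put

$$s_m(x)=\frac{p_2(Ax)}m,\qquad H_k^m(x)=\frac1{\sqrt{m\,k!}}\sum_{i=1}^mh_k(a_i\cdot x;s_m(x)).$$

The equations $s_m(x)=s_m(\xi)$ and $H^m_k(x)=H^m_k(\xi)$ form a triangular transform of the power-sum system.

**Lemma 7.** *Let $A$ be standard Gaussian, with $n$ fixed and $m\to\infty$. Then $s_m\to|x|^2$ in probability. Any finitely many $H_k^m$ converge jointly in law to independent centered Gaussian forms $H_k$ with $\mathbb E\,H_k(x)H_k(x')=(x\cdot x')^k$.*

*Proof.* With $|x|^2$ in place of $s_m$, this is the central limit theorem together with the orthogonality of Hermite polynomials. Restoring $s_m$ adds constant multiples of

$$(s_m-|x|^2)^j\,m^{-1/2}\sum_ih_{k-2j}(a_i\cdot x;|x|^2),\qquad 1\le j\le k/2.$$

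Since $s_m-|x|^2=O_P(m^{-1/2})$ and $k\ne2$, these terms tend to zero in probability. ∎

The $H_k$ are the random forms of Kostlan and of Shub and Smale [17]. We compare the signal with other real solutions by a planting argument, in the spirit of [1].

### 4.2. The lowest order fails with high probability

*Proof of Theorem 3.* Let $\tau(x)=\sum_{|\alpha|\le t}x^{2\alpha}$ be the trace at $\delta_x$. In $\mathcal F'_t$, the last equation imposes only $\Lambda(q_{n+1})=0$. As in Example 1, it suffices to find two simple real zeros of $Q_n$ at which $\tau<\tau(\xi)$ and $q_{n+1}$ has opposite signs. This is an open condition. By Lemma 7 and the portmanteau theorem, we may work with the limiting forms and show that it has probability $1-o(1)$ as $n\to\infty$.

**The conditional law of the signal.** Condition on $\rho=|\xi|$. Then $\omega=\xi/\rho$ is uniform on a subset of the unit sphere $\mathbb S$. Let $a$ be its density with respect to the uniform probability measure. The ball of radius $\sqrt n$ has volume at most $(2\pi e)^{n/2}=o(5^n)$, so $a\le5^n$ with probability $1-o(1)$. Assume this bound.

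Put $H=(H_1,H_3,\dots,H_n):\mathbb S\to\mathbb R^{n-1}$ and $\zeta=H(\omega)$. The vector $\zeta$ has the standard Gaussian density $\varphi$, and it is almost surely a regular value of $H$. For $x\in H^{-1}(\zeta)$ define

$$w(x)=\frac{a(x)}{\operatorname{area}(\mathbb S)\,|\det DH(x)|\,\varphi(\zeta)},\qquad \Sigma=\sum_{x\in H^{-1}(\zeta)}w(x).$$

By the area formula, the law of $\omega$ given $(H,\zeta)$ assigns mass $w(x)/\Sigma$ to $x$. The law of $\zeta$ given $H$ has density $\Sigma\varphi$. Consequently $\Pr(\Sigma\le1/n)\le1/n$.

**The conditional law is spread out.** Let $\theta$ be the angle between $x$ and $\omega$, and put $r=1/100$. We show that the points with $\sin\theta<r$ have total weight at most $2^{-n}$, with probability $1-o(1)$. We may assume $|\zeta|^2\le2n$.

First consider the region $e^{-n^2}<\sin\theta<r$. Given $(\omega,\zeta)$, the coordinates $H_k(x)$ are independent Gaussians with variances

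$$1-\cos^{2k}\theta\ \ge\ \frac{\sin^2\theta}{r^2+1/k}.$$

The Kac–Rice upper bound says that the expected sum of $1/|\det DH|$ over simple solutions in an open region is at most the integral of the maximal density of $H(x)$. It follows from Fatou's lemma applied to the preimages of small balls about $\zeta$. The angle of a uniform point has density at most $\sqrt n\sin^{n-2}\theta$. The expected weight of this region is therefore at most

$$5^ne^n\sqrt n\,\prod_{k\le n,\ k\neq2}(r^2+1/k)^{1/2}\int_{e^{-n^2}<\sin\theta<r}\frac{d\theta}{\sin\theta}=(5er)^ne^{o(n)}.$$

By Markov's inequality, the weight is at most $3^{-n}$ with probability $1-o(1)$.

It remains to consider the two caps $\sin\theta\le e^{-n^2}$. We have $DH(\omega)=\operatorname{diag}(\sqrt k)\,M$, where $M$ is a square standard Gaussian matrix. Standard Gaussian estimates give, with probability $1-o(1)$,

$$\|M^{-1}\|\le n^2,\qquad|\det M|\ge (n!)^{1/2}e^{-O(n)},\qquad|H_1(\omega)|\ge1/n.$$

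With the same probability, the first two derivatives of $H$ are bounded on $\mathbb S$ by $e^{O(n)}$, because each $H_k$ has expected squared Bombieri norm at most $4^n$. Taylor's formula shows that $\omega$ is the only solution in its cap. The linear equation for $H_1$ excludes the opposite cap. Since $\operatorname{area}(\mathbb S)=(n!)^{-1/2}e^{O(n)}$, we also have $w(\omega)\le e^{O(n)}(n!)^{-1/2}$. This proves the bound on the weight.

**Comparison with other solutions.** Fix $L$. Put $x^1=\omega$, and draw $x^2,\dots,x^L$ independently from the conditional law given $(H,\zeta)$. The $L$ points are exchangeable. By the two preceding steps, with probability $1-o(1)$ they satisfy

$$|x^i\cdot x^j|\le\sqrt{1-r^2}\qquad(i\ne j).\tag{4}$$

On this event the values $\tau(\rho x^i)$ are almost surely distinct. To see this, fix unit vectors $x\ne\pm x'$. The analytic function $O\mapsto\tau(\rho Ox)-\tau(\rho Ox')$ on $SO(n)$ is not identically zero. Otherwise, chaining pairs at this angle would make $\tau$ constant on $\rho\mathbb S$, which is false for $t\ge2$. Rotation invariance thus excludes ties when $\omega$ is uniform on $\mathbb S$, and absolute continuity excludes them in our model.

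Hence the rank $i$ of $\tau(\rho x^1)$ among the $L$ traces is asymptotically uniform. The form $H_{n+1}$ is independent of the points. By (4), its values at them have covariance matrix tending to the identity. The probability that $H_{n+1}(x^1)$ is largest or smallest among the $i$ points of lowest trace is therefore at most $2/i+o(1)$.

If it is neither, the two required zeros exist. They thus exist with probability at least $1-2(1+\log L)/L-o(1)$. Let $L\to\infty$. ∎

### 4.3. The moment matrices have factorial size

For $t=\kappa n^2+O(n)$ with $\kappa>0$, Stirling's formula shows that the number of rows of the moment matrix is

$$\binom{n+t}{n}=n!\,(\kappa e^2)^n\,n^{O(1)}.$$

At the order in Theorem 1(a), we have $\kappa e^2=e^2/4>1.84$. For large $n$, the matrix then has more rows than there are homotopy paths. Theorem 1(c) and Theorem 2 give the lower bound $n!\,e^{-O(n)}$ in their respective settings.

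## 5. Conclusion

Although $n+1$ power sums determine a generic signal, their moment relaxation needs order $\Theta(n^2)$ to recover it, for every $m>n$. For large $m$ the least exact order is $\lceil n(n+1)/4\rceil$, and further symmetric equations reduce it by at most a constant factor. The relaxation therefore does not give a single-exponential algorithm for generic data.

Three questions remain open: the sharp constant for small $m$, the order for the full system $Q_m$ at intermediate sizes such as $m=2n$, and the order needed on *most* Gaussian instances. For the last question, Theorem 3 rules out only the lowest order, and only when $m$ is large.
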